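# Probe or Read Everything: The Complexity of Function-Space Tasks for Weight-Space Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight-space network receives all the parameters of an MLP, whereas a probing method sees only its values at chosen inputs. We determine how much this extra access is worth for tasks that depend only on the realized function. In the worst case it is worth almost nothing until the size of the weight-space network approaches the width of its input.

We re-encode any bounded-depth ReLU MLP on $[0,1]^d$, up to a small uniform error, as an MLP of polynomially larger width $n$ and polylogarithmic depth. On these weights, every DWS, NFN, GMN or NG-GNN with $c$ channels and $T$ layers can be simulated from $\tilde O(dcT^2)$ function evaluations, for $cT^2$ up to nearly $n$. Lipschitz constants enter only logarithmically, and no computational assumption is used. In a model containing all these architectures, the cost of every function-space functional is therefore essentially the minimum of its probe complexity and $n$. Below the same threshold, every function-space operator that these networks approximate is computable pointwise from few probes.

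## 1 Introduction

Many central tasks in weight-space learning depend only on the function that the input weights realize. Examples are predicting accuracy and classifying or editing implicit neural representations. Dayan, Eitan and Maron (2026) call these targets *function-space functionals* and *function-space operators*.

Two families of methods compete on them. The first processes the weights through permutation-equivariant layers. It includes DWS networks (Navon et al., 2023), NFNs (Zhou et al., 2023a), GMNs (Lim et al., 2024) and NG-GNNs (Kofinas et al., 2024). The second evaluates the input network at a few points, called probes (Kahana et al., 2025).

The first family looks much stronger, since it sees every weight and can also simulate forward passes. Yet the universality theorem for function-space functionals (Dayan et al., 2026, Theorem 6.1) separates inputs by forward passes alone, and probing often leads on benchmarks (Sarangi et al., 2026). This raises a basic question. Can a weight-space network of moderate size solve a function-space task, for all parameterizations, that a comparable number of probes cannot?

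**In this paper**, we show that for wide inputs of polylogarithmic depth it cannot. Up to lower-order factors, one of two strategies is always optimal: probe the function, or read all the weights.

**Contributions.**

1. **Simulation by probes.** We construct weights on which every weight-space network below a near-linear size threshold is simulated by probing. The number of probes is nearly linear in the number of bits pooled per neuron (Theorem 5.1).
2. **Function-space functionals.** We give nearly matching upper and lower bounds for every functional (Theorem 5.2).
3. **Function-space operators.** We show that small equivariant networks can perform only edits that are computable pointwise from few probes, even with output ensembles (Theorem 6.1).

## 2 Previous work

Navon et al. (2023) and Lim et al. (2024) showed that weight-space networks can simulate a forward pass. Dayan et al. (2026) proved that the architectures above are equally expressive and universal for function-space functionals, without size bounds. Sarangi et al. (2026) proved identification and universality results for finitely many probes. Ma et al. (2026) proved guarantees for transfer across widths on suitably trained inputs. To our knowledge, no converse to forward-pass simulation was known.

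Loukas (2020) used communication complexity to prove lower bounds for message passing on particular graph problems. We need a statement about all tasks at once, and obtain it from a lifting theorem. Our proof adapts the method of Göös et al. (2016, 2017) and Chattopadhyay et al. (2021). Their theorems spend one gadget on each oracle position, which here would require width exponential in $d$. Ours encodes exponentially many positions in polynomial size.

The guarantee we prove is a form of virtual grey-box obfuscation (Bitansky and Canetti, 2010) against a restricted class of observers. Guan and Zhandry (2021) proposed candidate obfuscators of this kind for bounded storage. Goldwasser et al. (2022) hid backdoors in network weights under cryptographic assumptions. Our encoding uses the randomizing polynomials of Ishai and Kushilevitz (2002).

## 3 Preliminaries

**Notation.** Logarithms have base two, and $\mathcal X=[0,1]^d$. For weights $v$ of a ReLU architecture with scalar output, $f_v\in\mathcal C(\mathcal X)$ is the realized function. We fix a depth $L\ge2$. All implicit constants may depend on $L$.

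**Definition 3.1 (source class).** Let $m\ge 2$ be a power of two with $m\ge d$. The class $\mathcal F$ consists of the functions on $\mathcal X$ realized by ReLU MLPs with at most $L$ layers, widths at most $m$, and parameters in $\frac1m\mathbb Z\cap[-m,m]$. Its *grid* is
$$\Gamma=\{0,1/N,\dots,1\}^d,\qquad N=m^{2L+1}.$$

Every $L$-layer ReLU MLP is approximated arbitrarily well by members of $\mathcal F$ as $m$ grows.

**Definition 3.2 (probing algorithm).** A probing algorithm adaptively asks for values $f(x)$ at points $x\in\Gamma$. Its computation is unrestricted.

## 4 Complexity framework

Consider an architecture whose hidden layers all have width $n$. We call its $n\times n$ hidden-to-hidden matrices *interior*, and all other parameters *exposed*.

**Definition 4.1 (networks of bounded size).** A *$(c,T,\Lambda)$-network*, where $\Lambda\ge2$, keeps a feature $z_e$ at each interior position $e$ and a shared state $y$ of any dimension. Initially $z_e^0=v_e$, and $y^0$ lists the exposed parameters. For $i=1,\dots,T$,
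$$z_e^i=F_{i,e}(z_e^{i-1},y^{i-1})\in\mathbb R^c,\qquad y^i=G_i\big(y^{i-1},\operatorname{pool}(z^i)\big).$$
Here $\operatorname{pool}$ lists all row and column sums in all interior matrices. In the maximum norm, each update is $\Lambda$-Lipschitz and has norm at most $\Lambda$ at the origin. The output consists of specified coordinates of $y^T$, together with coordinates of $z^T$ in the equivariant case.

**Definition 4.2 (pooling algorithm).** A pooling algorithm knows the exposed parameters and makes adaptive queries. In each query it chooses a function $\phi_e:\mathbb R\to\{0,1\}$ for every interior position. It receives all row and column sums of the matrices $(\phi_e(v_e))_e$. Its *budget* is the number of queries. Its computation is unrestricted.

Neither definition requires equivariance, so both allow neuron identifiers.

**Proposition 4.3.**

1. *A DWS network, NFN, GMN or NG-GNN with $c$ channels and $T$ layers is an $(O(c),O(T),\Lambda)$-network. Here $\Lambda$ is polynomial in $c$, in the size of the input architecture, and in a bound on the Lipschitz constants and offsets of the layer maps.*
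2. *For $0<\delta<1/2$, a $(c,T,\Lambda)$-network can be evaluated to accuracy $\delta$, on weights in $[-n,n]$, by a deterministic pooling algorithm with budget*
$$O\big(cT\,(T\log(n\Lambda)+\log(1/\delta))\big).$$

The proof is in Appendix A. In the equivariant case, part 2 gives each interior output as a known function of the input weight at the same position.

## 5 Complexity of permutation-invariant weight-space networks

### 5.1 Simulation by probes

**Theorem 5.1.** *There is a constant $C=C(L)$ such that the following holds whenever $m^C\le n\le2^m$. There is a ReLU architecture $A$ of hidden width $n$ and depth at most $C\log^3n$. Each $f\in\mathcal F$ has a finitely supported distribution $\mu_f$ on weights of $A$, with entries in $[-n,n]$, and these distributions have three properties.*

1. *All weights in the support of $\mu_f$ realize the same function $\tilde f$. It depends only on $f|_\Gamma$, equals $f$ on $\Gamma$, and satisfies $\|\tilde f-f\|_\infty\le1/m$.*
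2. *For every pooling algorithm $\Phi$ with budget $s\le n/m^C$, possibly randomized, there is a randomized probing algorithm $\operatorname{Sim}$ making at most $Cds\log^2n$ probes such that, for every $f\in\mathcal F$ and $v\sim\mu_f$,*
$$d_{\rm TV}\big(\Phi(v),\operatorname{Sim}^f\big)\le2^{-m}.$$
3. *If this $\Phi$ is deterministic, there is also a deterministic probing algorithm with the same probe bound. Its output on $f$ equals $\Phi(v)$ for some $v$ in the support of $\mu_f$.*

*Proof sketch.* We encode $f|_\Gamma$ by a short list of random rational functions over a finite field. Their values at one point reveal one value of $f$, and their values at few points reveal only few values of $f$ (Appendix C). We write each rational function as an inner product of two random vectors and store both vectors in one weight matrix (Appendix D). A pooling algorithm then becomes a communication protocol between the holders of the two vectors.

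The main step shows that such a protocol can be simulated by evaluating the rational functions at few points (Appendix B). Its Fourier analysis involves Hankel forms. Forms of high rank contribute negligibly. After a randomization by terms $P^2+P$, the forms of low rank are sums of point evaluations. ∎

**Discussion.** The obstruction is unrelated to Weisfeiler–Leman indistinguishability, because a pooling algorithm knows the index of every neuron. It is also not caused by poor conditioning, since a forward pass through $A$ costs only a polylogarithmic budget. For any fixed $\gamma>0$, taking $n\ge m^{C/\gamma}$ covers all budgets up to $n^{1-\gamma}$.

### 5.2 Approximating function-space functionals

Keep the setting of Theorem 5.1. Let $K$ be the compact set of all weights of $A$, with entries in $[-n,n]$, that realize $\tilde f$ for some $f\in\mathcal F$. For an arbitrary functional $\Psi:\mathcal C(\mathcal X)\to\mathbb R$, define two costs:

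- $\operatorname{Pool}_\epsilon(\Psi)$ is the least budget of a deterministic pooling algorithm that computes $\Psi(f_v)$ to within $\epsilon$ for all $v\in K$.
- $\operatorname{Probe}_\epsilon(\Psi)$ is the least number of probes with which a deterministic algorithm computes $\Psi(\tilde f)$ to within $\epsilon$ for all $f\in\mathcal F$.

If $\Psi$ is 1-Lipschitz, replacing $\Psi(\tilde f)$ by $\Psi(f)$ changes the target by at most $1/m$.

**Theorem 5.2.** *For every $\Psi$ and every $\epsilon>0$,*
$$\min\Big\{\frac{\operatorname{Probe}_\epsilon(\Psi)}{Cd\log^2n},\ \frac n{m^C}\Big\}\ \le\ \operatorname{Pool}_\epsilon(\Psi)\ \le\ O(\log^7n)\cdot\min\{\operatorname{Probe}_\epsilon(\Psi),\,n\}.$$

The lower bound follows immediately from Theorem 5.1(3). The upper bound is proved in Appendix E. The two sides differ by a factor $d\cdot\operatorname{polylog}n$ when $\operatorname{Probe}_\epsilon(\Psi)\le n/m^C$. When $m=n^{o(1)}$, they differ by $n^{o(1)}$ for every $\Psi$.

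Combining the lower bound with Proposition 4.3 gives a bound for real-valued networks.

**Corollary 5.3.** *If a $(c,T,\Lambda)$-network approximates $\Psi$ to within $\epsilon$ on $K$, then for $0<\delta<1/2$,*
$$cT\big(T\log(n\Lambda)+\log(1/\delta)\big)=\Omega\Big(\min\Big\{\frac{\operatorname{Probe}_{\epsilon+\delta}(\Psi)}{d\log^2n},\ \frac n{m^C}\Big\}\Big).$$

**Example 5.4 (the maximum).** For large $n$, take $4\log n\le m<8\log n$ and $d=m/2$. For each $z\in\{0,1\}^d$, the function
$$f_z(x)=\operatorname{ReLU}(1-2\|x-z\|_1)$$
is a single neuron on $\mathcal X$ and belongs to $\mathcal F$. These functions are positive on pairwise disjoint sets, so distinguishing all of them from zero takes $2^d\ge n^2$ probes. Approximating $\max_x f_v(x)$ to within $1/3$ on $K$ therefore requires
$$cT^2\log\Lambda\ge n/\operatorname{polylog}n.$$

## 6 Complexity of permutation-equivariant weight-space networks

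Dayan et al. (2026) identified output capacity as an obstacle to approximating function-space operators. They addressed it by averaging an ensemble of predicted MLPs. There is a second obstacle, which persists with such ensembles.

**Theorem 6.1.** *Let $\Phi$ be a $(c,T,\Lambda)$-network that outputs at most $c$ MLPs of architecture $A$, and let $f_{\Phi(v)}$ be their average. Suppose that an operator $\Psi:\mathcal C(\mathcal X)\to\mathcal C(\mathcal X)$ satisfies*
$$\sup_{v\in K}\|f_{\Phi(v)}-\Psi(f_v)\|_\infty\le\epsilon.$$
*For $0<\delta<1/2$, put $s=C'cT^2\log^7(n\Lambda/\delta)$, where $C'=C'(L)$ is a suitable constant. If $s\le n/m^C$, then for each $x\in\mathcal X$ a deterministic algorithm computes $\Psi(\tilde f)(x)$ to within $\epsilon+\delta$, for all $f\in\mathcal F$, using at most $Cds\log^2n$ probes.*

The proof is in Appendix E. Dilation of an image is an operator of this local kind, because each output pixel depends on a few input pixels. The operator $f\mapsto f-\max f$ is not, as one sees by evaluating it at the center of the cube in Example 5.4.

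## 7 Conclusion

On the weight spaces constructed here, forward-pass simulation accounts for essentially all the power of standard weight-space networks on function-space tasks, up to a threshold near the width. A network below that threshold which substantially beats probing must rely on how its inputs are parameterized.

**Limitations and future work.** The bounds are asymptotic and concern worst-case weights, so they do not describe weights produced by gradient descent. The encoding raises the depth to $O(\log^3n)$, and the exponent $C$ depends on $L$. The upper bound in Theorem 5.2 is for pooling algorithms, whose computation between queries is unrestricted. Neural Functional Transformers (Zhou et al., 2023b) are not covered, since their attention is not limited to row and column pooling.

## A Weight-space networks as pooling algorithms

*Proof of Proposition 4.3.* **Part 1.** The layers of DWS networks and NFNs are equivariant affine maps followed by pointwise activations. The coefficient from an input position $e'$ to an output position $e$ depends only on the orbit of $(e,e')$. As $e'$ ranges over one interior matrix, this orbit is determined by which endpoints of $e'$ are incident to $e$. That matrix therefore contributes only through $z_e$, its row and column sums, and its total sum.

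Store the exposed features and the latest pooled sums in $y$. After one initial pooling step, each layer is one step of Definition 4.1.

For GMNs and NG-GNNs, let $z_e$ hold the edge features and messages for both orientations of $e$. Store all node, global and remaining edge features in $y$. Aggregation then uses only pooled sums and quantities computed from $y$.

In all cases an update composes boundedly many layer maps and sums, which gives the bound on $\Lambda$.

**Part 2.** Run the network, rounding each summand to a multiple of $\gamma\le1$ before pooling. Each $z_e^i$ is then a function of $v_e$ and earlier answers. By induction, all states have norm at most $n(4n\Lambda^2)^T$.

The distance $E_i$ from the exact run satisfies $E_i\le n\Lambda^2(E_{i-1}+\gamma)$, so $E_T\le\gamma(2n\Lambda^2)^T$. Take $\gamma=\delta(2n\Lambda^2)^{-T}$. After a shift and rescaling, each summand is a nonnegative integer with $O(T\log(n\Lambda)+\log(1/\delta))$ bits. One query per bit, channel and step recovers the pooled sums. ∎

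## B A lifting theorem for rational functions

### B.1 Places and interpolation

Let $F=\mathbb F_q$ with $q=2^\kappa$. Write $S_j$ for the space of homogeneous polynomials, or *forms*, of degree $j$ in $X,Y$ over $F$. Fix an irreducible form $M$ of degree $D\ge2$, and set
$$O_j=S_{jD}/M^j,\qquad O=\bigcup_jO_j.$$
Thus $O_j$ consists of fractions with denominator $M^j$. These spaces increase with $j$, and $O_iO_j\subseteq O_{i+j}$.

A *place* $\mathfrak p$ is an irreducible form other than $M$, taken up to scalars. Fix a projective zero of $\mathfrak p$ over $E_{\mathfrak p}=\mathbb F_{q^{\deg\mathfrak p}}$. Evaluation at that zero defines $P(\mathfrak p)\in E_{\mathfrak p}$ for $P\in O$. We identify $\xi\in F$ with the place whose zero is $(\xi:1)$.

We write $\operatorname{Tr}$ for the trace from the relevant finite field to $\mathbb F_2$. Its kernel is the set of elements $y^2+y$.

**Lemma B.1.** *Let $g$ be a nonzero form of degree $r<D$, and let $J_g$ be the ideal $\bigcup_{j\ge1}gS_{jD-r}/M^j$ of $O$. Then $O/J_g$ has dimension $r$, and $O_1$ maps onto it. In particular, for distinct places of total degree less than $D$, the evaluation map $O_1\to\prod E_{\mathfrak p}$ is onto.*

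*Proof.* Since $g$ and $M$ are coprime, $O_j\cap J_g=gS_{jD-r}/M^j$. So for every $j\ge1$ the image of $O_j$ has dimension $r$. These images are nested, hence equal. For the last claim, take $g$ to be the product of the places. The kernel of evaluation is then $J_g$, and the dimensions agree. ∎

### B.2 Characters of low rank

Let $\mathcal N=\{P^2+P:P\in O_2\}$, an additive subgroup of $O_4$. For an additive map $\lambda:O_4\to\mathbb F_2$, let $\operatorname{rk}\lambda$ be the codimension over $F$ of $\{P\in O_2:\lambda(PO_2)=0\}$ in $O_2$.

**Lemma B.2.** *If $\lambda$ vanishes on $\mathcal N$ and $r=\operatorname{rk}\lambda<D$, then*
$$\lambda(P)=\sum_{\mathfrak p\in S}\operatorname{Tr}P(\mathfrak p)$$
*for a set $S$ of places of total degree at most $r$.*

*Proof.* The first half is the classical Sylvester–Kronecker theorem on Hankel forms. For $0\le j\le4D$, put
$$I_j=\{g\in S_j:\lambda(gS_{4D-j}/M^4)=0\},\qquad h_j=j+1-\dim_FI_j.$$
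Then $h_{2D}=r$. The pairing of $S_j/I_j$ with $S_{4D-j}/I_{4D-j}$ is nondegenerate, so $h_j=h_{4D-j}$.

For $0<j<4D$ we have $XI_j+YI_j\subseteq I_{j+1}$. Any element of $XI_j\cap YI_j$ has the form $XYg$ with $Xg,Yg\in I_j$, which forces $g\in I_{j-1}$. Hence
$$\dim I_{j+1}\ge2\dim I_j-\dim I_{j-1}.$$
The sequence $h_j$ is therefore concave and symmetric, so $h_r\le h_{2D}=r$. It follows that $I_r$ contains a nonzero form $g$.

By Lemma B.1, $\lambda$ descends to the ring $O/J_g$. Every element $y$ of this ring lifts to $O_2$, so $\lambda(y^2)=\lambda(y)$. If $y$ vanishes at every place dividing $g$, then $y$ is nilpotent, and repeated squaring gives $\lambda(y)=0$.

Thus $\lambda$ factors through $\prod_{\mathfrak p\mid g}E_{\mathfrak p}$. On each factor it vanishes on $\ker\operatorname{Tr}$, so there it is either zero or $\operatorname{Tr}$. ∎

### B.3 The simulation

Fix $t\ge1$ and $b\ge300t$, and put $B=b\kappa$. Alice holds $u\in(O_2^b)^t$ and Bob holds $w\in(O_2^b)^t$. Define
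$$\langle u,w\rangle=\Big(\sum_{i=1}^bu_{j,i}w_{j,i}\Big)_{j\le t}\in\mathcal G:=(O_4/\mathcal N)^t.$$
The *fibre* of $P\in\mathcal G$ is the set of pairs with $\langle u,w\rangle=P$.

A *coordinate* is a pair $(j,\mathfrak p)$, and its *cost* is $\deg\mathfrak p$. Reading it returns $P[j,\mathfrak p]=\operatorname{Tr}P_j(\mathfrak p)$, which is well defined modulo $\mathcal N$.

**Theorem B.3.** *Consider a deterministic protocol in which the parties alternately send one bit, for $R$ bits in total. Suppose that $Q:=100R/B+20\le D/10$. Then every fibre is nonempty, and there are two algorithms, each reading coordinates of $P$ of total cost at most $Q$:*

1. *a randomized one, whose output is within total variation distance $(R+1)2^{-B/20}$ of the transcript on a uniform pair from the fibre of $P$;*
2. *a deterministic one, which outputs the transcript of some pair in that fibre.*

*Proof.* For a set $S$ of coordinates, let $\|S\|$ be its total cost, and let $u_S$ list the vectors $u_j(\mathfrak p)$ for $(j,\mathfrak p)\in S$. If $\|S\|<D$ and $u$ is uniform, then $u_S$ is uniform on $2^{B\|S\|}$ values, by Lemma B.1.

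A set of places is determined by its product. Hence the number of coordinate sets of cost $e$ is at most
$$(tq^2)^e\le2^{0.01Be}.\tag{1}$$

**The invariants.** We maintain a rectangle $\mathcal U\times\mathcal W$ and the set $I$ of coordinates read so far. Call $S$ *free* if $S\cap I=\emptyset$ and $\|I\cup S\|<D$. Call $\mathcal U$ *$\delta$-dense* if
$$\Pr_{u\in\mathcal U}[u_S=y]\le2^{-\delta B\|S\|}$$
for all free $S$ and all $y$, and similarly for $\mathcal W$. The invariants are as follows.

- **(a)** Every pair in the rectangle produces the transcript so far, and its inner product agrees with $P$ on $I$. At each coordinate of $I$, at least one party's vector is constant on the rectangle.
- **(b)** The next speaker's set is $0.3$-dense, and the other set is $0.9$-dense.
- **(c)** $\|I\|\le Q$, and the rectangle has relative size at least $2^{-BQ}$.

They hold initially. By symmetry, suppose that Alice speaks next. Expectations below are over uniform $u\in\mathcal U$ and $w\in\mathcal W$.

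**Step 1: Fourier estimates.** For an additive map $\lambda:\mathcal G\to\mathbb F_2$, set $\chi_\lambda(u,w)=(-1)^{\lambda(\langle u,w\rangle)}$. Write $\lambda_S(P)=\sum_{i\in S}P[i]$ and $\chi_S=\chi_{\lambda_S}$. Define
$$\eta_1(u)=\sum_{S,H}2^{0.4B\|H\|}\max_y\big|\mathbb E_w[\mathbf 1_{w_H=y}\,\chi_S(u,w)]\big|,$$
where the sum is over disjoint sets $S\ne\emptyset$ and $H$ with $S\cup H$ free.

The character $\chi_S$ comes from a nondegenerate pairing of $u_S$ with $w_S$. Alice's density and Parseval's identity, followed by Bob's density, give
$$\sum_y\mathbb E_u\big|\mathbb E_w[\mathbf 1_{w_H=y}\chi_S]\big|^2\le2^{0.7B\|S\|}\sum_{y'}\Pr[w_{S\cup H}=y']^2\le2^{-0.2B\|S\|-0.9B\|H\|}.$$
By Cauchy–Schwarz, the term of $\eta_1$ indexed by $(S,H)$ has mean at most $2^{-0.1B\|S\|-0.05B\|H\|}$. Summing with (1) gives $\mathbb E\eta_1\le4\cdot2^{-0.09B}$.

Next let $\eta_2(u)=\sum_\lambda|\mathbb E_w\chi_\lambda|$, summed over all $\lambda=(\lambda_1,\dots,\lambda_t)$ that are not of the form $\lambda_S$ with $\|I\cup S\|<D$. For each such $\lambda$, Lemma B.2 gives
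$$\sum_j\operatorname{rk}\lambda_j\ge D-\|I\|\ge0.9D.$$
So the bilinear form $\lambda(\langle u,w\rangle)$ has rank at least $0.9BD$ over $\mathbb F_2$.

Averaged over *all* $u$, the quantity $|\mathbb E_w\chi_\lambda|^2$ equals the probability that two independent elements of $\mathcal W$ differ by an element of the radical of this form. Therefore, by (c),
$$\mathbb E_u|\mathbb E_w\chi_\lambda|^2\le2^{BQ-0.9BD}\le2^{-0.8BD}.$$
There are at most $q^{(4D+1)t}\le2^{0.1BD}$ characters, so $\mathbb E\eta_2\le2^{-0.3BD}$. Altogether,
$$\mathbb E(\eta_1+\eta_2)\le\omega:=5\cdot2^{-0.09B}.$$

Now apply Fourier inversion on $\mathcal G$. The $2^{|I|}$ maps $\lambda_S$ with $S\subseteq I$ are distinct by Lemma B.1, and by (a) each contributes $1$. The other terms are bounded in total by $2^{|I|}\eta_1+\eta_2$. Hence
$$\Pr_w[\langle u,w\rangle=P]=\frac{2^{|I|}}{|\mathcal G|}(1+\theta(u)),\qquad|\theta|\le\eta_1+\eta_2.\tag{2}$$
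In particular, the rectangle meets the fibre of $P$. For a uniform pair in the intersection, the law of $u$ is within distance $2\omega$ of uniform on $\mathcal U$.

**Step 2: one bit of communication.** Call $u$ *unsafe* if $\eta_1(u)>1/2$. Unsafe inputs form at most a $2\omega$ fraction of $\mathcal U$. Divide the safe inputs into two classes according to Alice's next bit.

Partition each class into pieces as follows. Let $\mathcal U'$ be what remains of the class. Choose an inclusion-maximal free set $J$ for which some value $y$ satisfies
$$\Pr_{u\in\mathcal U'}[u_J=y]\ge2^{-0.9B\|J\|}.$$
The empty set qualifies, so such a $J$ exists. Remove the piece $\{u\in\mathcal U':u_J=y\}$, assign it the *loss* $Z=\log(|\mathcal U|/|\mathcal U'|)$, and repeat. By maximality, each piece is $0.9$-dense once its set $J$ is added to $I$.

The randomized algorithm selects a piece, or the unsafe set, with probability proportional to size. It aborts if it selects the unsafe set or if the accumulated loss exceeds $4R+B$. Otherwise it records Alice's bit, replaces $\mathcal U$ by the piece, reads $P$ on $J$, and adds $J$ to $I$. It then restricts $\mathcal W$ to the event $\mathcal E$ that $\langle u,w\rangle$ agrees with $P$ on $J$. This event is the same for every $u$ in the piece, so (a) persists.

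We have $\mathbf 1_{\mathcal E}=2^{-|J|}\sum_{S\subseteq J}\pm\chi_S$. Since $u$ is safe, every $H$ that is free after the update satisfies
$$\Pr[\mathcal E]\ge2^{-|J|-1},\qquad\Pr[\mathcal E,\ w_H=y]\le2^{-|J|}\big(2^{-0.9B\|H\|}+\tfrac12\,2^{-0.4B\|H\|}\big).$$
For nonempty $H$, the conditional probability of $w_H=y$ is thus at most $3\cdot2^{-0.4B\|H\|}\le2^{-0.3B\|H\|}$. This proves (b) for Bob's turn.

Let $2^{-\Delta}$ be the relative size of the rectangle. A step increases $\Delta$ by at most $Z+0.9B\|J\|+|J|+1$. Summing over the steps gives
$$\Delta\le5R+B+0.95B\|I\|=0.05BQ+0.95B\|I\|.$$
On the other hand, (a) and $\|I\|<D$ imply $\Delta\ge B\|I\|$. Together these inequalities prove (c). The argument is valid whatever bits are returned by the reads.

**Step 3: the error.** Run the same refinement on a uniform pair from the fibre of $P$, always selecting the piece that contains the speaker's input. Restricting the listener removes no pair in the fibre. Given the history, the pair is therefore uniform on the intersection of the fibre with the current rectangle. By (2), each selection can be coupled with the algorithm's selection, with failure probability at most $2\omega$.

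It remains to bound the probability of aborting. Within each class, the pieces of loss greater than $z$ together form one of the remainders $\mathcal U'$, of relative size less than $2^{-z}$. So $\Pr[Z>z]\le2\cdot2^{-z}$, where we set $Z=0$ on the unsafe set. It follows that $\mathbb E\,2^{Z/2}\le4$ conditionally on the past.

By Markov's inequality, the accumulated loss exceeds $4R+B$ with probability at most $2^{-B/2}$. Including the unsafe selections, the total error is at most
$$4\omega R+2^{-B/2}\le(R+1)2^{-B/20}.$$

The deterministic algorithm always selects the first piece of the larger class. Its loss is at most $2$ per step, so it never aborts. By (2), its final rectangle meets the fibre. ∎

## C Encoding a Boolean function by rational functions

Call a square matrix *Hessenberg* if it has ones on the subdiagonal and zeros below it. We use two facts from Ishai and Kushilevitz (2002), and recall their proofs in characteristic two.

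**(H1)** *A Boolean formula of size $z$ equals $\det A(x)$ over $\mathbb F_2$, where $A(x)=A_0+\sum_i x_iA_i$ is Hessenberg for every $x$. The order $\ell$ of $A$ can be any integer above a threshold that is polynomial in $z$.*

Convert the formula to a branching program and pad it with isolated vertices. Add the identity to its adjacency matrix, in topological order. Deleting the first column and last row leaves a matrix whose determinant counts accepting paths modulo two.

**(H2)** *Let $A$ be Hessenberg over a finite field, and let $T_1,T_2$ be independent uniform upper unitriangular matrices. Then the law of $T_1AT_2$ depends only on $\det A$.*

Indeed, the corresponding row and column operations clear every entry except the subdiagonal and the top right entry. The latter then equals $\det A$.

Let $\kappa\ge a$ be odd, and fix an $\mathbb F_2$-basis $\beta_1,\dots,\beta_\kappa$ of $F$. For $x\in\{0,1\}^a$, define $\xi_x\in F$ by $\operatorname{Tr}(\beta_i\xi_x)=x_i$, where $x_i=0$ for $i>a$. Also put
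$$\pi_0=Y^D/M,\qquad\pi_1=XY^{D-1}/M.$$

**Proposition C.1.** *Let $h\ge1$, and suppose that each output bit of $g:\{0,1\}^a\to\{0,1\}^k$ has the form (H1) with order $\ell$. There is a random list $P\in O_4^t$ with the following properties. Here $t=(k+1)\tau$, and $\tau=\operatorname{poly}(a,k,\ell,\kappa,h)$ does not depend on $g$ or $D$.*

1. *A Boolean circuit independent of $g$, of size $\operatorname{poly}(\tau)$ and depth $O(\log^3\tau)$, always computes $g(x)$ from $x$, $\pi_0(\xi_x)$ and the bits $(P[j,\xi_x])_{j\le t}$.*
2. *Adaptive reads of $P$ of total cost at most $Q<D$ can be simulated from at most $Q/\tau$ evaluations of $g$, with total variation error at most $kQ2^{-h}$.*
3. *With the same number of evaluations, such reads can be answered deterministically and consistently with some list in the support.*

*Proof.* We use independent copies of the construction for the $k$ output bits, and describe it for one bit $g(x)=\det A(x)$.

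**Terminology.** To *draw* a function is to sample a fresh uniform element of $O_1$. To *post the bit* of $V\in O_4$ is to append $V$ to the list. To *post its value* is to append $\beta_1V,\dots,\beta_\kappa V$. At a point $\xi\in F$, the traces of these entries determine $V(\xi)$.

To *lock* $r$ with key $\gamma$, draw $\sigma$ and post the values of
$$r^2+r\qquad\text{and}\qquad\gamma r+\pi_0(\sigma^2+\sigma).\tag{3}$$

**Construction.**

1. Draw $\rho_1,\dots,\rho_\tau$ and post their bits. We call these the *mask entries*, and write $\rho=\sum_i\rho_i$.
2. Draw $\alpha_1,\dots,\alpha_h$ and post their values.
3. Draw the entries above the diagonal of two upper unitriangular matrices $T_1,T_2$. With $E_{1\ell}$ the top right matrix unit, set
$$Z_0=T_1(A_0+\rho E_{1\ell})T_2,\qquad Z_i=T_1A_iT_2\quad(1\le i\le a).$$
4. For each matrix position and each basis element $\beta$, let $z_i$ be that entry of $\beta Z_i$. Draw $\psi_1,\dots,\psi_{a-1}$, and choose $\psi_a$ so that $\sum_i\psi_i=z_0$. Define the *labels* $y_{i,e}=\psi_i+ez_i$ for $1\le i\le a$ and $e\in\{0,1\}$.
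5. For each label $y_{i,e}$, draw $r_j,r_j'$ for $j\le h$, and post the bit of
$$y_{i,e}+\sum_j\alpha_j(r_j+r_j').\tag{4}$$
Lock each $r_j$ with key $\beta_i\pi_1+(e+1)\pi_0$, and each $r_j'$ with key $\pi_0$.

All posted functions lie in $O_4$. Let $\tau$ be the total number of entries posted in steps 2 and 5, over all $k$ copies. This number does not depend on how many mask entries there are, and the full list has length $(k+1)\tau$.

Writing $Z(x)=Z_0+\sum_ix_iZ_i$, we have
$$\det Z(x)=g(x)+\rho.\tag{5}$$
Moreover, $\sum_iy_{i,x_i}$ is the corresponding entry of $\beta Z(x)$.

Call a key $\gamma$ *open* at $\mathfrak p$ if $\pi_0(\mathfrak p)\ne0$ and $\operatorname{Tr}(\gamma(\mathfrak p)/\pi_0(\mathfrak p))=1$. Otherwise call it *closed*.

**Decoding.** Evaluate everything at $\xi_x$. Since $\kappa$ is odd, $\operatorname{Tr}1=1$, and both keys of each label $y_{i,x_i}$ are open.

The first value in (3) determines $r$ up to adding $1$, by a fixed linear map. The second determines $\operatorname{Tr}((\gamma/\pi_0)r)$, which distinguishes the two candidates. We therefore recover the locked values for these labels, and then $\operatorname{Tr}y_{i,x_i}$ from (4).

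Summing over $i$ and varying $\beta$ gives $Z(x)$. By (5), the trace of its determinant plus the sum of the mask bits equals $g(x)$.

Determinants have polynomial-size arithmetic circuits of depth $O(\log^2\ell)$ (Berkowitz, 1984). Field multiplication has Boolean size $O(\kappa^2)$ and depth $O(\log\kappa)$. Inversion has polynomial size and depth $O(\log^2\kappa)$, because $y^{-1}=\prod_{i=1}^{\kappa-1}y^{2^i}$ and squaring is linear. This proves part 1.

**The law at one place.** Fix a place $\mathfrak p$ of degree less than $D$, and evaluate everything there. The drawn functions become independent uniform elements of $E_{\mathfrak p}$. Call $\alpha$ *good* if some $\alpha_j$ has trace one. This fails with probability $2^{-h}$. Condition on a good $\alpha$, and fix such a $j$.

If a key $\gamma$ is closed, then $\gamma=\pi_0(\sigma_0^2+\sigma_0)$ for some $\sigma_0\in E_{\mathfrak p}$. This also holds when $\pi_0=0$, since then $\pi_1=0$ and every key vanishes. The substitution
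$$(r,\sigma)\mapsto(r+1,\sigma+\sigma_0)$$
preserves both values in (3). Applied to $r_j$ or $r_j'$, it flips the bit (4) and changes no other posted bit. So if a label has a closed key, the law of everything posted for it in step 5 does not depend on the label's value.

If $\pi_0\ne0$, define $x(\mathfrak p)_i=\operatorname{Tr}(\beta_i\pi_1/\pi_0)$. Otherwise set $x(\mathfrak p)=0$. Write $x=x(\mathfrak p)$. Both keys of $y_{i,e}$ can be open only if $\operatorname{Tr}1=1$ in $E_{\mathfrak p}$ and $e=x_i$. Hence only the labels $y_{i,x_i}$ affect the law.

These labels are uniform subject to their sums, which are determined by $Z(x)$. By (H2) and (5), the law of $Z(x)$ given the $\rho_i$ depends only on $\zeta=g(x)+\rho$. We obtain the following description.

- The element $\zeta$ is uniform in $E_{\mathfrak p}$ and independent of $\alpha$.
- Given $\zeta$ and a good $\alpha$, the law of the non-mask bits does not depend on $g$ or on the matrices $A_i$.
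- Given all of these, the $\tau$ mask bits are uniform subject to having sum $\operatorname{Tr}(\zeta+g(x))$.

**Simulation.** The places read have total degree less than $D$. By Lemma B.1, the drawn values at each new place are uniform and independent of those at earlier places.

At the first read of a place, sample $\alpha$, $\zeta$ and the non-mask bits in each copy, and abort if some $\alpha$ is not good. Answer new mask reads with uniform bits until the last mask entry of a copy is requested at that place. Only then evaluate $g(x(\mathfrak p))$ and return the forced bit.

Each evaluation is charged to $\tau$ distinct reads. The only error comes from aborting, which has probability at most $kQ2^{-h}$. This proves part 2.

For part 3, replace each random choice by a fixed outcome of positive probability, with $\alpha$ good. At each place, the answers extend to a possible local outcome for the true $g$. Lemma B.1 joins these local outcomes into a list in the support. ∎

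## D Proof of Theorem 5.1

We take $C$ sufficiently large in terms of $L$. The assumption $m^C\le2^m$ then forces $m$ to be large as well.

**Step 1: the Boolean function.** Every $f\in\mathcal F$ is $m^{2L}$-Lipschitz in the maximum norm and is bounded by $(2m^2)^L$. Its values on $\Gamma$ are multiples of $m^{-3L-1}$.

Encode a grid point $x$ by the binary expansions of the integers $Nx_i$, using $a=O(d\log m)$ bits. Interpret integers above $N$ as $N$, so that every string encodes a grid point. Let $g$ map a string to the exact two's complement representation of the corresponding value of $f$. It has $k=O(\log m)$ output bits, and one probe gives one evaluation of $g$. The value of $f$ is $\sum_oc_og_o$ for fixed coefficients $|c_o|\le m^{O(1)}$.

Multiplication, iterated addition and comparison have circuits of logarithmic depth. Since $L$ is fixed, each $g_o$ has depth $O(\log m)$, and hence formula size $m^{O(1)}$.

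Apply (H1) with a common order $\ell=m^{O(1)}$ for all $f$. Then apply Proposition C.1 with $h=3m$ and with $\kappa$ the least odd integer that is at least $a$. This gives $t,\tau\le m^{O(1)}$. For a large constant $C_1$, set
$$b=\Big\lfloor\frac n{C_1dt\kappa}\Big\rfloor,\qquad D=\Big\lfloor\frac n{C_1d\kappa^2}\Big\rfloor.$$
Since $n\ge m^C$, we have $b\ge300t$ and $B=b\kappa\ge m^2$.

Sample $P$ as in Proposition C.1, and then sample $(u,w)$ uniformly from the fibre of its image in $\mathcal G$.

**Step 2: a subnetwork computing $g$.** ReLU neurons implement AND, NOT and copying exactly on Boolean inputs. A circuit can thus be implemented with width bounded by its size, including inputs, and with depth proportional to its own. On input $x\in\{0,1\}^a$, our subnetwork has four stages.

1. Compute $\pi_0(\xi_x)$ and the bits of $\xi_x^i/M(\xi_x,1)^2$ for $0\le i\le2D$. The latter are the values of a basis of $O_2$. Computing the powers by doubling takes size $O(D\kappa^2)+m^{O(1)}$ and depth $O(\log^2n)$.
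2. Each bit of $u_{j,i}(\xi_x)$ is a sum modulo two of these bits, with coefficients depending only on $u$. The same holds for $w$. One interior matrix with entries in $\{0,1\}$ computes these $2tB$ sums over the integers.
3. Reduce each sum modulo two. To do so, apply $y\mapsto|y-2^i|$ for $i=\lceil\log n\rceil-1,\dots,1$. This preserves parity and leaves $y\in\{0,1,2\}$. Then apply $y\mapsto1-|y-1|$. Each absolute value uses two neurons.
4. Represent the values of $u$ and $w$ in trace-dual bases. Then $P[j,\xi_x]$ is an inner product modulo two of two $B$-bit strings. Compute these $t$ bits and apply the decoder of Proposition C.1.

The subnetwork has width $O(tB+D\kappa^2)+m^{O(1)}$ and depth $O(\log^3n)$. Only the matrix in stage 2 depends on $f$, $u$ or $w$.

**Step 3: real inputs.** Put $\delta_0=1/(8mN)$. For $0\le j\le d$, the *zones of type $j$* are the open intervals
$$\big(i/N+4j\delta_0,\ i/N+(4j+3)\delta_0\big),\qquad0\le i<N.$$
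Zones are pairwise disjoint and contain no multiples of $1/N$. The *core* of a zone is its closed middle third.

Within $[i/N,(i+1)/N]$, let $r_j$ round down to the left of the type-$j$ core and round up to its right. Extend the bits of the rounded value linearly across the core. Let $H_j:[0,1]\to[0,1]$ equal one on type-$j$ cores, vanish outside type-$j$ zones, and be linear in between. One hidden layer of width $8mN$ computes all these functions of one coordinate.

Define
$$p_j(x)=\operatorname{ReLU}\Big(1-\sum_{i=1}^dH_j(x_i)\Big),\qquad\varphi_j=\min\Big(1,\sum_{i\le j}p_i\Big)-\min\Big(1,\sum_{i<j}p_i\Big).$$
There are $d$ coordinates and $d+1$ types, so some $p_j(x)$ equals one. Consequently $\sum_j\varphi_j=1$ and $0\le\varphi_j\le p_j$. If $\varphi_j(x)>0$, no coordinate lies in a type-$j$ core. The corresponding bits are then Boolean and encode the grid point $r_j(x)$.

Run $d+1$ parallel copies of the subnetwork, with copy $j$ receiving the bits of $r_j(x)$. Let $y_{j,o}\ge0$ be its output neurons. The MLP outputs
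$$\sum_{j,o}c_o\min(\varphi_j,y_{j,o})=\sum_{j:\,\varphi_j(x)>0}\varphi_j(x)\,f(r_j(x))=:\tilde f(x).$$
This function depends only on $f|_\Gamma$ and agrees with $f$ on $\Gamma$. Since $\|r_j(x)-x\|_\infty\le1/N$, we have $\|\tilde f-f\|_\infty\le1/m$.

By the choice of $b$ and $D$, every layer has width at most $n$, and we pad the hidden layers with zeros to width exactly $n$. All parameters lie in $[-n,n]$. This defines $A$ and $\mu_f$, and proves part 1.

**Step 4: simulation.** If $s=0$, the output of $\Phi$ does not depend on $f$. So assume $s\ge1$, and fix the random coins of $\Phi$.

Only one weight matrix varies. Each of its entries is a constant, a function of $u$, or a function of $w$. Alice and Bob can therefore answer a pooling query by exchanging their contributions to its $2n$ row and column sums. This gives an alternating protocol with $R=O(ns\log n)$ bits whose transcript determines $\Phi(v)$.

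Since $B=\Theta(n/(dt))$,
$$Q=100R/B+20=O(dts\log n).$$
For $s\le n/m^C$ this is at most $D/10$, because $d$, $t$, $\kappa$ and $\log n$ are all at most $m^{O(1)}$.

Run the randomized algorithm of Theorem B.3, and answer its reads using Proposition C.1(2). The number of probes is at most
$$Q/\tau=O(dks\log n)=O(ds\log^2n).$$
The total variation error is at most
$$(R+1)2^{-B/20}+kQ\,2^{-3m}\le2^{-m},$$
using $B\ge m^2$ and $Q\le n\le2^m$. Averaging over the coins proves part 2.

For part 3, combine the two deterministic algorithms. By Proposition C.1(3), the answers agree with some list $P$ in the support. By Theorem B.3(2), the resulting transcript comes from a pair in the fibre of $P$. That pair defines weights in the support of $\mu_f$. ∎

## E Functionals and operators

Let $L_A=O(\log^3n)$ be the depth of $A$.

*Proof of the upper bound in Theorem 5.2.* For weights in $[-n,n]$, each layer is $n^2$-Lipschitz, and all activations are at most $(2n^2)^{L_A}$. A forward pass is therefore accurate to $1/(3n)$ if each product of a weight and an activation is rounded to $p=O(L_A\log n)$ bits.

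Given the activations of one layer, $p$ queries return the rounded row sums for the next. A forward pass thus costs $O(L_Ap)=O(\log^7n)$ queries. For $v\in K$, the values of $f_v$ on $\Gamma$ are multiples of $m^{-3L-1}\ge1/n$, so they are recovered exactly. This implements any probing algorithm at a cost of $O(\log^7n)$ per probe.

Alternatively, one query reads one bit of every entry on one cyclic diagonal of every interior matrix. Hence $O(np)$ queries read all weights accurately enough to determine $f_v|_\Gamma$. These values determine $f_v=\tilde f$, and therefore $\Psi(f_v)$. ∎

*Proof of Theorem 6.1.* By Appendix A, the output parameters of $\Phi$ are bounded by $H=n(4n\Lambda^2)^T$. To evaluate the output MLPs to within $\delta$, it suffices to compute their parameters and the products in their forward passes to accuracy $\delta(2nH)^{-O(L_A)}$. This takes
$$p=O\big(T\log^4(n\Lambda/\delta)\big)$$
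bits per number.

By Proposition 4.3(2), after $O(cTp)$ queries the exposed output parameters are known to this accuracy. Each interior output parameter is approximated by a known function of the corresponding input weight. The forward passes at $x$ through the at most $c$ output MLPs then take $O(cL_Ap)$ further queries.

The total is at most $s$ if $C'$ is large enough. We have obtained a deterministic pooling algorithm that computes $\Psi(f_v)(x)$ to within $\epsilon+\delta$ on $K$. Theorem 5.1(3) converts it into the required probing algorithm. ∎
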